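\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}
\allowdisplaybreaks

\title{On Negative Ridge Regularization in Overparameterized Linear Regression:\\ Exact Risk under Sharp Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted ridge regression with a penalty $\lambda$ of either sign, for features that are linear images of i.i.d.\ variables $z$. Wu and Xu (2020) computed its limiting risk assuming twelve moments, proportional dimensions, well-conditioned covariances, and a restricted range of negative $\lambda$. We show that their bias and variance formulas hold with vanishing \emph{relative} error in any dimension, for any data covariance, weighting matrix and signal, and for negative penalties down to a fixed margin from the pole of the formula. We also find exactly how many moments this requires. Let $\kappa$ be the effective penalty. If $-\lambda/\kappa$ is bounded above, finite variance suffices. If $-\lambda/\kappa$ may grow like $n^\alpha$ with $\alpha>0$, a finite $q$th moment suffices if and only if $q>4-2/(1+\alpha)$. If $-\lambda/\kappa$ is unrestricted, the formulas are always valid if and only if $\E z^4<\infty$.
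\end{abstract}

\section{Introduction}\label{sec:intro}
We observe $n$ samples from the linear model
\[
y_i=x_i^\top\beta_\star+\epsilon_i,\qquad x_i=\Sigma_x^{1/2}z_i/\sqrt n\in\R^p .
\]
The coordinates of $z_1,\dots,z_n$ are independent copies of a fixed random variable $z$ with $\E z=0$ and $\E z^2=1$. The errors are i.i.d.\ with mean zero and variance $\sigma^2$. The signal is random or deterministic, with $\E\beta_\star\beta_\star^\top=\Sigma_\beta$. Features, errors and signal are independent. Let $X$ be the matrix with rows $x_i^\top$. For a weighting matrix $\Sigma_w$, the weighted ridge estimator is
\begin{equation}\label{eq:est}
\hat\beta_\lambda=\Sigma_w^{-1}X^\top(K+\lambda I)^{-1}y,\qquad K=X\Sigma_w^{-1}X^\top .
\end{equation}
For $\lambda\neq0$ it equals $(X^\top X+\lambda\Sigma_w)^{-1}X^\top y$. For $\lambda=0$ it is the interpolator of least $\Sigma_w$-norm.

When $p>n$, the many weak directions of the data act as an implicit penalty, and it can pay to cancel part of it by taking $\lambda<0$ \cite{KLS}. Wu and Xu \cite[Theorem 1]{WX} explained this through an exact formula for the limiting risk. They assume $\E z^{12}<\infty$, $p/n\to\gamma\in(1,\infty)$, convergent spectra, eigenvalues of the weighted covariance in a fixed interval $[c_l,c_u]\subset(0,\infty)$, and $\lambda>-c_0=-c_l(\sqrt\gamma-1)^2$. Our setting is more general in two respects.

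\textbf{Arbitrary spectra and dimensions.} Negative ridge can improve the risk by a diverging factor when it cancels almost all of the implicit penalty. This lies outside the proportional, well-conditioned regime. The risk may then vanish, so the approximation has to be multiplicative.

\textbf{Heavy tails.} For $\lambda<0$, a single eigenvalue of $K$ near $-\lambda$ can make the risk explode. Moment conditions therefore decide whether the formula is true, and we identify the weakest ones.

Our contributions are as follows.
\begin{itemize}
\item \textbf{Exact Risk.} In Section~\ref{sec:risk} we obtain the bias and the variance up to a factor $1+o(1)$, locally uniformly in the penalty. No bound on $p/n$ or on the condition numbers of $\Sigma_x,\Sigma_w,\Sigma_\beta$ is needed (Theorem~\ref{thm:main}).
\item \textbf{Full Range of Negative Ridge.} In the setting of \cite{WX}, two moments replace twelve, and $-c_0$ is replaced by the exact spectral edge (Corollary~\ref{cor:prop}).
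\item \textbf{Sharp Moment Threshold.} The required number of moments rises continuously from two to four as more of the implicit penalty is cancelled. In Section~\ref{sec:sharp} we show that the threshold is exact, including at the critical exponent (Theorem~\ref{thm:sharp}).
\end{itemize}

\textbf{Notations:} We write $|v|$ for the Euclidean norm and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and trace norms. The $e_i$ are the standard basis vectors. A scalar added to a matrix is a multiple of $I$. ``W.h.p.'' means with probability tending to one as $n\to\infty$. Constants $c,C>0$ do not depend on $n$.

\section{Related Works}
\textbf{Asymptotics of Ridge Regression.} The formulas studied here are known in the proportional regime \cite{DW,HMRT,RMR,WX}. For negative penalties, the closest result is that of Patil, Du and Tibshirani \cite[Proposition 1]{PDT}. Building on \cite{LPJBT}, they reach the exact edge under $4+\mu$ moments, proportional dimensions and a well-conditioned covariance. They also treat misspecification and distribution shift, which we do not. Stark and D\"ornemann \cite{SD} obtain rates under four moments for $\lambda>0$, proportional dimensions and bounded covariance. In that regime, limits of quadratic forms of a single resolvent under two moments go back to \cite{BMP}.

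\noindent\textbf{Dimension-Free Analysis.} Cheng and Montanari \cite{CM} introduced multiplicative approximations for ill-conditioned covariances, and Misiakiewicz and Saeed \cite{MS} extended them. These results have explicit rates, but they concern $\lambda\ge0$ and assume concentration of Hanson--Wright type. Removing that assumption is posed as a question in \cite[Remark 3.2]{CM}. Tsigler and Bartlett \cite{TB} allow negative penalties for general spectra and show the large gains mentioned above, with bounds up to constant factors. We know of no earlier proof of the exact risk for negative penalties with unrestricted spectrum and dimension, and of no earlier moment threshold for it.

\noindent\textbf{Smallest Eigenvalues.} For general covariance and proportional dimensions, absence of outliers under four moments is due to \cite{BS}. For identity covariance, Tikhomirov \cite{Tik} showed that two moments suffice at the lower edge; see also \cite{CT}. We borrow from \cite{Tik} the idea of discarding a small part of the matrix that carries the large entries. The semicircle limit for $p/n\to\infty$ under four moments is due to \cite{BY}. Our edge estimates rest on the universality theorem of \cite{BvH} and on Gordon's inequality \cite{Gor,TOH}. The leave-one-out identities that we use are standard, see e.g.\ \cite{LP}.

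\section{Setup and Assumptions}\label{sec:setup}
The dimension $p$, the positive definite matrices $\Sigma_x,\Sigma_w$, and $\Sigma_\beta,\sigma$ may depend on $n$ in any way. Put
\[
S=\Sigma_x^{1/2}\Sigma_w^{-1}\Sigma_x^{1/2},\qquad \Sigma_\theta=\tfrac1n\Sigma_x^{1/2}\Sigma_\beta\Sigma_x^{1/2},\qquad W=Z/\sqrt n,
\]
where $Z$ has rows $z_i^\top$. Then $K=WSW^\top$. The matrix $\Sigma_\theta$ is the second moment of $\theta=\Sigma_x^{1/2}\beta_\star/\sqrt n$, and
\[
\Sigma_x^{1/2}\hat\beta_\lambda/\sqrt n=F_\lambda(W\theta+\epsilon/\sqrt n),\qquad F_\lambda=SW^\top(K+\lambda)^{-1}.
\]
Hence the squared prediction error on a new sample, averaged over everything except $X$, is $\sigma^2+\cB(\lambda)+\cV(\lambda)$, where
\begin{equation}\label{eq:BV}
\underbrace{\cB(\lambda)=\|(I-F_\lambda W)\Sigma_\theta^{1/2}\|_F^2}_{\text{Bias}},\qquad
\underbrace{\cV(\lambda)=\tfrac{\sigma^2}{n}\|F_\lambda\|_F^2}_{\text{Variance}} .
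\end{equation}
We index penalties by the \emph{effective penalty} $\kappa>0$:
\[
\gamma_k(\kappa)=\tfrac1n\tr\big(S^k(S+\kappa)^{-k}\big),\qquad \lambda(\kappa)=\kappa\,(1-\gamma_1(\kappa)).
\]
Both $\gamma_1$ and $\gamma_2$ decrease in $\kappa$, and $\lambda'(\kappa)=1-\gamma_2(\kappa)$. When $p>n$, the convex function $\lambda(\cdot)$ has a negative minimum, attained where $\gamma_2=1$. Every larger penalty corresponds to exactly one $\kappa$ with $\gamma_2<1$. We fix a deterministic sequence $\kappa_n>0$.

\begin{assumption}\label{ass:edge}
There is a constant $\delta\in(0,1)$ such that $\gamma_2(\kappa_n)\le1-\delta$.
\end{assumption}

\begin{assumption}\label{ass:mom}
One of the following holds:
\begin{itemize}
\item[(a)] $\gamma_1(\kappa_n)=O(1)$;
\item[(b)] $\gamma_1(\kappa_n)=O(n^\alpha)$ for some $\alpha>0$, and $\E|z|^q<\infty$ for some $q>q_\alpha:=4-\frac2{1+\alpha}$;
\item[(c)] $\E z^4<\infty$.
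\end{itemize}
\end{assumption}

Assumption~\ref{ass:edge} says that the predicted variance below is $O(\sigma^2)$. In Assumption~\ref{ass:mom}, $\gamma_1=(\kappa-\lambda)/\kappa$ is the ratio of the implicit penalty to the effective one. Case (a) needs no moment beyond the second, and it holds automatically if $\lambda(\kappa_n)\ge0$ or $p=O(n)$.

\section{Risk Characterization}\label{sec:risk}
We can now state the main result.

\begin{theo}\label{thm:main}
Define
\[
\bar\cB(\kappa)=\frac{\kappa^2\tr\big((S+\kappa)^{-2}\Sigma_\theta\big)}{1-\gamma_2(\kappa)},\qquad
\bar\cV(\kappa)=\frac{\sigma^2\gamma_2(\kappa)}{1-\gamma_2(\kappa)} .
\]
Suppose Assumptions~\ref{ass:edge} and \ref{ass:mom} hold, and fix $D\ge1$ and $\varepsilon>0$. Then w.h.p., simultaneously for all $\kappa\in[\kappa_n,D\kappa_n]$, the matrix $K+\lambda(\kappa)$ is positive definite and
\[
|\cB(\lambda(\kappa))-\bar\cB(\kappa)|\le\varepsilon\bar\cB(\kappa),\qquad
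|\cV(\lambda(\kappa))-\bar\cV(\kappa)|\le\varepsilon\bar\cV(\kappa).
\]
\end{theo}

The main difficulty is to rule out small eigenvalues of $K+\lambda$. Neither $\|K\|/\kappa$ nor $|\lambda|/\kappa$ need be bounded, and the lower edge of $K$ must be controlled to within $o(\kappa)$. We remove the large entries of $Z$ by a low-rank \emph{decrease} of the covariance, which can only lower $K$. After small diagonal blocks are dropped, the remaining centered Gram matrix is affine in each block of rows. It can therefore be compared with a Gaussian model one block at a time, with no dependence on $p$. This bounds the inverse of a linearization of \eqref{eq:est}, and a leave-one-out argument then gives the risk.

Specializing to the setting of \cite{WX} gives the following.

\begin{coro}\label{cor:prop}
Let $p/n\to\gamma\in(1,\infty)$. Let $(h_j,v_j)$ be the eigenpairs of $\Sigma_w^{-1/2}\Sigma_x\Sigma_w^{-1/2}$, and let $g_j=v_j^\top\Sigma_w^{1/2}\Sigma_\beta\Sigma_w^{1/2}v_j$. Suppose that $h_j\in[c_l,c_u]$, $g_j\le c_u$, the empirical law of $(h_j,g_j)$ converges to that of $(h,g)$, and $\sigma$ is fixed. Put
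\[
\bar\lambda(\kappa)=\kappa-\gamma\E\frac{\kappa h}{h+\kappa},\qquad \lambda_c=\min_{\kappa>0}\bar\lambda(\kappa).
\]
With no assumption on $z$ beyond $\E z=0$ and $\E z^2=1$, uniformly on compact subsets of $(\lambda_c,\infty)$,
\begin{equation}\label{eq:WX}
\sigma^2+\cB(\lambda)+\cV(\lambda)\ \xrightarrow{\ \mathrm p\ }\
\frac{\sigma^2+\gamma\E\frac{\kappa^2gh}{(h+\kappa)^2}}{1-\gamma\E\frac{h^2}{(h+\kappa)^2}},
\end{equation}
where $\kappa$ is the largest root of $\bar\lambda(\kappa)=\lambda$. Moreover $\lambda_{\min}(K)\to-\lambda_c$ in probability, and $\lambda_c\le-c_0$, with equality only if $h=c_l$ almost surely.
\end{coro}

With $m(-\lambda)=1/\kappa$, the limit \eqref{eq:WX} is the formula of \cite[Theorem 1]{WX}. The interval cannot be extended, because the estimator has a pole at $-\lambda_{\min}(K)\to\lambda_c$.

\begin{remark}
Cases (b) and (c) cover the large gains of negative ridge. Let $\gamma=p/n\to\infty$, $S=\operatorname{diag}(\gamma,1,\dots,1)$, $\Sigma_\theta=e_1e_1^\top$ and $\sigma=0$. Any penalty with $\gamma_1=O(1)$, and so any $\lambda\ge0$, has $\kappa\ge c\gamma$ and $\bar\cB\ge c$. The choice $\kappa=2\sqrt\gamma$ gives $\gamma_2\le\frac14+\frac1n$, $\gamma_1\asymp\sqrt\gamma$ and $\bar\cB\asymp1/\gamma$. For $\gamma=n^{2\alpha}$, a gain of order $n^{2\alpha}$ is thus guaranteed as soon as $z$ has more than $q_\alpha$ moments.
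\end{remark}

\section{Analysis of the Moment Threshold}\label{sec:sharp}
We now show that the moment orders in Assumption~\ref{ass:mom} cannot be lowered, even for isotropic data.

\begin{theo}\label{thm:sharp}
Let $\Sigma_x=\Sigma_w=I$, $\sigma=1$, $p/n\to\infty$ and $\kappa_n=2\sqrt{p/n}-1$, so that $\gamma_2(\kappa_n)=\frac14$ and $\gamma_1(\kappa_n)=\frac12\sqrt{p/n}$.
\begin{itemize}
\item[(i)] If $n^{-1}\E\min(z^4,np)\to\infty$, there is a deterministic sequence $\kappa\in[\kappa_n,3\kappa_n]$ for which $\cV(\lambda(\kappa))/\bar\cV(\kappa)$ does not converge to one in probability.
\item[(ii)] Let $\alpha>0$ and $p=\lceil n^{1+2\alpha}\rceil$. There is a symmetric law with $\E z^2=1$ and $\E|z|^{q_\alpha}<\infty$ such that, for infinitely many $n$, the function $\kappa\mapsto\cV(\lambda(\kappa))$ has a pole in $[\kappa_n,7\kappa_n]$ with probability at least $1/2$.
\end{itemize}
\end{theo}

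Theorems~\ref{thm:main} and \ref{thm:sharp} give two equivalences, both under Assumption~\ref{ass:edge}.
\begin{itemize}
\item[\textbf{E1}] Fix $\alpha>0$. The conclusion of Theorem~\ref{thm:main} holds for all problems with $\gamma_1(\kappa_n)=O(n^\alpha)$ and all laws with $\E|z|^q<\infty$ if and only if $q>q_\alpha$.
\item[\textbf{E2}] Fix the law of $z$. The conclusion holds for all problems if and only if $\E z^4<\infty$. Indeed, if $\E z^4=\infty$, then (i) applies once $p$ grows fast enough.
\end{itemize}
Strictly below the threshold, the formula fails even at a single deterministic penalty. For $2\le q<b<q_\alpha$, take a symmetric law with $\PP(|z|>t)\asymp t^{-b}$ and $p=\lceil n^{1+2\alpha}\rceil$. Then $\E|z|^q<\infty$, while $\E\min(z^4,np)\ge c(np)^{1-b/4}\gg n$, so (i) applies. In all these examples the cause is the same: the squared lengths $|x_i|^2$ deviate from their mean by as much as the effective penalty left after cancellation.

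\section{Conclusion}
The risk formula for weighted ridge regression remains exact for negative penalties, in relative error, for arbitrary spectra and dimensions. The number of moments it needs is set by how much of the implicit penalty is cancelled. Our theorem gives no convergence rate, keeps $\delta$ fixed, and uses independence of the coordinates of $z_i$. Relaxing these restrictions under the same moment conditions is left open.

\begin{thebibliography}{99}\small
\bibitem{BMP} Z.~Bai, B.~Miao, G.~Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.}, 2007.
\bibitem{BS} Z.~Bai, J.~Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.}, 1998.
\bibitem{BY} Z.~Bai, Y.~Yin. Convergence to the semicircle law. \emph{Ann. Probab.}, 1988.
\bibitem{BvH} T.~Brailovskaya, R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.}, 2024. arXiv:2201.05142.
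\bibitem{CT} D.~Chafa\"i, K.~Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields}, 2018.
\bibitem{CM} C.~Cheng, A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 2024. arXiv:2210.08571.
\bibitem{dlP} V.~de la Pe\~na. Decoupling and Khintchine's inequalities for U-statistics. \emph{Ann. Probab.}, 1992.
\bibitem{DW} E.~Dobriban, S.~Wager. High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.}, 2018.
\bibitem{Ess} C.-G.~Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 1968.
\bibitem{Gor} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset, R.~Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 2022.
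\bibitem{JZ} M.~Junge, Q.~Zeng. Noncommutative Bennett and Rosenthal inequalities. \emph{Ann. Probab.}, 2013.
\bibitem{KLS} D.~Kobak, J.~Lomond, B.~Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{JMLR}, 2020.
\bibitem{LP} O.~Ledoit, S.~P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields}, 2011.
\bibitem{LPJBT} D.~LeJeune, P.~Patil, H.~Javadi, R.~Baraniuk, R.~Tibshirani. Asymptotics of the sketched pseudoinverse. \emph{SIAM J. Math. Data Sci.}, 2024.
\bibitem{MS} T.~Misiakiewicz, B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
\bibitem{PDT} P.~Patil, J.-H.~Du, R.~Tibshirani. Optimal ridge regularization for out-of-distribution prediction. \emph{ICML}, 2024. arXiv:2404.01233.
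\bibitem{RMR} D.~Richards, J.~Mourtada, L.~Rosasco. Asymptotics of ridge(less) regression under general source condition. \emph{AISTATS}, 2021.
\bibitem{RV} M.~Rudelson, R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 2013.
\bibitem{SD} T.~Stark, N.~D\"ornemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak, B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{Tik} K.~Tikhomirov. The limit of the smallest singular value of random matrices with i.i.d.\ entries. \emph{Adv. Math.}, 2015.
\bibitem{TB} A.~Tsigler, P.~Bartlett. Benign overfitting in ridge regression. \emph{JMLR}, 2023.
\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge Univ. Press, 2012.
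\bibitem{WX} D.~Wu, J.~Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. \emph{NeurIPS}, 2020. arXiv:2006.05800.
\end{thebibliography}

\appendix
\section{Proofs omitted in Section~\ref{sec:risk}}
The published results that we use are stated as Facts~\ref{f:hw}--\ref{f:ess} in Appendix~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:main}}
Write $\gamma_k=\gamma_k(\kappa_n)$ and
\[
A=S/\kappa_n,\qquad T=A(I+A)^{-1},\qquad \ell=1-\gamma_1,\qquad M=\ell+WAW^\top=\frac{K+\lambda(\kappa_n)}{\kappa_n}.
\]
Then $0\prec T\prec I$ and $\tr T^k=n\gamma_k$. Since $\gamma_2\le1$, at most $4n$ eigenvalues of $A$ exceed one. When $M$ is invertible, put
\[
G=M^{-1},\qquad F=AW^\top G=F_{\lambda(\kappa_n)},\qquad R=(I-FW)A .
\]
Block inversion gives
\[
H:=\begin{pmatrix}\ell&W\\W^\top&-A^{-1}\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}G&F^\top\\F&-R\end{pmatrix}.
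\]
For $\varphi\in\R^p$ let $u(\varphi)=GW(I+A)\varphi$ and $r(\varphi)=(I-FW)(I+A)\varphi$. Then
\begin{equation}\label{eq:ur}
r(\varphi)=\varphi+R\varphi-FW\varphi,\qquad
\begin{pmatrix}u(\varphi)\\ \varphi-r(\varphi)\end{pmatrix}=H^{-1}\begin{pmatrix}W\varphi\\ \varphi\end{pmatrix}.
\end{equation}
Let $A_\tau$ be $A$ with its eigenvalues capped at $\tau$, and let $\tau_0=32/\delta^2$. The theorem follows from two propositions, which are proved below under Assumptions~\ref{ass:edge} and \ref{ass:mom}.

\begin{prop}\label{p:stab}
(i) For each fixed $\tau\ge\tau_0$ there is $c=c(\delta,\tau)>0$ such that w.h.p.
\[
\ell+WA_\tau W^\top\succeq c(I+WA_\tau^2W^\top).
\]
(ii) W.h.p.\ $M\succ0$ and $\|H^{-1}\|\le C_0$, where $C_0$ depends only on $\delta$.
\end{prop}

\begin{prop}\label{p:key}
For any deterministic unit vectors $\varphi=\varphi_n$, both $|u(\varphi)|^2$ and $|r(\varphi)|^2$ equal $(1-\gamma_2)^{-1}+\op(1)$.
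\end{prop}

We use the following observation several times:
\begin{equation}\label{eq:ui}
\text{the variables }(z_1^\top f)^2,\ \text{over all $p$ and all }|f|\le1,\text{ are uniformly integrable.}
\end{equation}
To see this, write $z$ as a bounded centered variable plus a centered variable of arbitrarily small variance. The corresponding parts of $z_1^\top f$ have bounded fourth moment and small variance, respectively. It follows that $|Wf|^2\to1$ in $L^1$, uniformly over unit vectors $f$.

\paragraph{A single penalty.} On the event $\mathcal G$ of Proposition~\ref{p:stab}(ii), identity \eqref{eq:ur} gives $|u(\varphi)|^2+|r(\varphi)|^2\le C(1+|W\varphi|^2)$ for unit $\varphi$. Proposition~\ref{p:key} holds for every sequence $\varphi_n$, so by uniform integrability
\begin{equation}\label{eq:L1}
\sup_{|\varphi|=1}\E\,1_{\mathcal G}\Big(\Big||u(\varphi)|^2-\frac1{1-\gamma_2}\Big|+\Big||r(\varphi)|^2-\frac1{1-\gamma_2}\Big|\Big)\to0 .
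\end{equation}
Take spectral decompositions $(I+A)^{-1}\Sigma_\theta(I+A)^{-1}=\sum_j\pi_j\varphi_j\varphi_j^\top$ and $T=\sum_jt_jf_jf_j^\top$. Since $Af_j=t_j(I+A)f_j$, we have $F^\top f_j=t_ju(f_j)$. Therefore
\[
\cB(\lambda(\kappa_n))=\sum_j\pi_j|r(\varphi_j)|^2,\qquad \cV(\lambda(\kappa_n))=\frac{\sigma^2}n\sum_jt_j^2|u(f_j)|^2 .
\]
Replacing each squared norm by $(1-\gamma_2)^{-1}$ gives exactly $\bar\cB(\kappa_n)$ and $\bar\cV(\kappa_n)$. So \eqref{eq:L1} and Markov's inequality prove the theorem at $\kappa=\kappa_n$. They also give
\[
\|GW\Sigma_\theta^{1/2}\|_F^2=\sum_j\pi_j|u(\varphi_j)|^2=(1+\op(1))\bar\cB(\kappa_n).
\]

\paragraph{Uniformity.} For $x\in[1,D]$ put $h=(\lambda(x\kappa_n)-\lambda(\kappa_n))/\kappa_n$. This is a nonnegative, $1$-Lipschitz function of $x$. On $\mathcal G$ we have $K+\lambda(x\kappa_n)=\kappa_n(M+h)\succ0$ and $F_{\lambda(x\kappa_n)}=F(I+hG)^{-1}$. The derivative of the last matrix in $h$ is $-F(I+hG)^{-2}G$. By \eqref{eq:BV}, $\sqrt\cV$ and $\sqrt\cB$ are therefore Lipschitz in $x$, with constants
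\[
C_0\sqrt{\cV(\lambda(\kappa_n))}\qquad\text{and}\qquad C_0\|GW\Sigma_\theta^{1/2}\|_F .
\]
W.h.p.\ these are at most $2C_0\bar\cV(\kappa_n)^{1/2}$ and $2C_0\bar\cB(\kappa_n)^{1/2}$. Unless $\bar\cB$ or $\bar\cV$ vanishes identically, which is a trivial case, the derivative of its logarithm with respect to $\log\kappa$ is bounded in absolute value by $2+2/\delta$ for $\kappa\ge\kappa_n$. Both assumptions remain true at $x\kappa_n$. Applying the result for a single penalty on a fine finite grid of $x$ completes the proof.\qed

\subsection{Spectral edge estimates}
In this subsection $b>0$ is fixed and $0\preceq B\preceq bT$. Thus $\|B\|\le b$ and $\tr B^2\le b^2n$. For fixed $s>0$ write
\[
\mathfrak e_s(B)=\tfrac1n\tr\big(B(I+sB)^{-1}\big)-\tfrac1s .
\]
The letter $V$ denotes a deterministic $p\times k$ matrix with orthonormal columns and $1\le k\le(1-\delta/2)n$. The $k$th singular value of a matrix with $k$ columns is denoted $s_{\min}$.

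\begin{lemm}\label{l:bdd}
Let $Y\in\R^{n\times p}$ have independent entries with mean zero and variance one, bounded by a fixed power of $\log n$. Let $B$ be deterministic, and let $P$ be a deterministic orthogonal projection of rank at least $(1-\delta/4)n$. Then:
\begin{itemize}
\item[(i)] $\lambda_{\min}(YBY^\top/n)\ge\mathfrak e_s(B)-\op(1)$;
\item[(ii)] w.h.p.\ $\|YBY^\top-\tr B\|\le Cbn$, with $C$ universal;
\item[(iii)] w.h.p.\ $s_{\min}(PYV)\ge c(\delta)\sqrt n$.
\end{itemize}
\end{lemm}

\begin{proof}
Let $L\ge\log n$ be a power of $\log n$ that bounds the entries. Let $\Gamma$ be an independent $n\times p$ standard Gaussian matrix, and write $Q(Y)=(YBY^\top-\tr B)/n$. Split the rows into $m=\lceil L^6\rceil$ blocks of sizes between $n/(2m)$ and $2n/m$. Let $Q^\circ$ be $Q$ with its diagonal blocks set to zero. Fact~\ref{f:hw}, applied to each block, shows that for both $Y$ and $\Gamma$, w.h.p.
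\[
\|Q-Q^\circ\|\le CbL^2/\sqrt m\to0 .
\]

Now replace the blocks of $Y$ by those of $\Gamma$, one at a time. Consider the step for a block $\mathcal I$, and condition on the other rows. Let $Y_-$ be the current hybrid matrix with the rows in $\mathcal I$ set to zero. Let $\xi_j$ be the columns of $\Lambda=Y_-B/n$. As a function of the rows in $\mathcal I$,
\[
Q^\circ=\text{constant}+\sum_{i\in\mathcal I}\sum_{j\le p}Y_{ij}(e_i\xi_j^\top+\xi_je_i^\top).
\]
Fact~\ref{f:hw} with the matrix $B^2$ gives $\|\Lambda\|\le CL/\sqrt n$, except with probability $2e^{-n}$. Since $\xi_j\perp e_i$ for $i\in\mathcal I$, the parameters of Fact~\ref{f:bvh} satisfy
\[
\varrho\le2L\|\Lambda\|,\qquad \varsigma_*\le2\|\Lambda\|,\qquad \varsigma^2\le\|\Lambda\|_F^2+n\|\Lambda\|^2\le2n\|\Lambda\|^2 .
\]
Take $t=3\log n$ in that fact. For large $n$, the step moves the spectrum by at most $n^{-1/7}$ in Hausdorff distance, except with probability $n^{-2}+2e^{-n}$. Summing over the $m$ steps, the spectra of $Q(Y)$ and $Q(\Gamma)$ are at distance $\op(1)$. Part (ii) now follows from Fact~\ref{f:hw} for $\Gamma$.

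For (i), write
\[
\lambda_{\min}(\Gamma B\Gamma^\top)=\min_{|u|=1}\ \max_{v\in\operatorname{range}B}\ 2u^\top\Gamma v-v^\top B^\dagger v .
\]
We apply Fact~\ref{f:gor} with $v$ restricted to a ball, and let the radius tend to infinity. Since $2|h||v|\le|h|^2/s+s|v|^2$, the value of the auxiliary problem is at least
\[
\max_{v\in\operatorname{range}B}\ 2g^\top v-2|h||v|-v^\top B^\dagger v\ \ge\ g^\top B(I+sB)^{-1}g-|h|^2/s .
\]
The right side has mean $n\mathfrak e_s(B)$ and variance $O(n)$, which proves (i).

For (iii), write $P=OO^\top$, where $O$ has orthonormal columns. Put
\[
J(Y)=O^\top YV/\sqrt n,\qquad \mathcal H(Y)=\begin{pmatrix}0&J(Y)^\top\\J(Y)&-I\end{pmatrix}.
\]
By Fact~\ref{f:gor}, w.h.p.\ $s_{\min}(J(\Gamma))\ge\delta/10$. Each eigenvalue $\mu$ of $\mathcal H(\Gamma)$ either equals $-1$ or solves $\mu(\mu+1)=a^2$ for a singular value $a$ of $J(\Gamma)$. So these eigenvalues satisfy $|\mu|\ge2c(\delta)$. Fact~\ref{f:bvh} applies to $\mathcal H(Y)$ with $\varrho\le L/\sqrt n$, $\varsigma_*\le2/\sqrt n$ and $\varsigma\le1$. Hence w.h.p.\ all eigenvalues of $\mathcal H(Y)$ have modulus at least $c(\delta)$. Applying $\mathcal H(Y)$ to vectors $(v,0)$ gives (iii).
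\end{proof}

Lemma~\ref{l:bdd} holds for every sequence of inputs. It is therefore uniform over them, and we may apply it conditionally. To remove the bound on the entries, we introduce
\[
\omega=\E\min\big(z^4/n,\ (1+\gamma_1)z^2\big).
\]
In case (a), $\omega\to0$ by dominated convergence. In case (c), $\omega=O(1/n)$. In case (b) we may assume $q\le4$, and then $\omega\le\E|z|^q\,n^{1-q/2}(1+\gamma_1)^{2-q/2}=O(n^{-c})$ because $q>q_\alpha$. Since $\sum_jT_{jj}^2\le n$ and $\sum_jT_{jj}=n\gamma_1$,
\begin{equation}\label{eq:omega}
\sum_j\E\min\big((T_{jj}z^2/n)^2,\ T_{jj}z^2/n\big)\le\omega .
\end{equation}

\begin{lemm}\label{l:trunc}
On an enlarged probability space there are a $\sigma$-field $\cF$, $\cF$-measurable subspaces $U\subset\R^n$ and $U'\subset\R^p$ of dimension $\op(n)$, and matrices $\tilde Z,Y$, such that:
\begin{itemize}
\item the columns of $Z-\tilde Z$ lie in $U$, and its rows lie in $U'$;
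\item conditionally on $\cF$, the matrix $Y$ satisfies the hypotheses of Lemma~\ref{l:bdd};
\item $\|\tilde ZB\tilde Z^\top-YBY^\top\|=\op(n)$ for each $\cF$-measurable $B$ with $0\preceq B\preceq bT$.
\end{itemize}
\end{lemm}

\begin{proof}
\emph{Case (a).} Call an entry large if $|z_{ij}|>\log n$. Let $\cF$ be generated by the positions and values of the large entries. The matrix $\bar Z=\E[Z\mid\cF]$ has i.i.d.\ centered entries with variance at most $\eta^2$, for some positive $\eta\to0$. Let $v^2=\operatorname{Var}(z\mid|z|\le\log n)$, which tends to one. Let $Y_1$ have independent random signs at the large positions and zeros elsewhere. Set $Y=(Z-\bar Z)/v+Y_1$. This matrix has the second property.

Let $U$ be spanned by the top $\lceil\eta n\rceil$ eigenvectors of $\bar ZT\bar Z^\top$, and let $P$ project onto $U^\perp$. Put $\tilde Z=Z-(I-P)\bar Z$ and $U'=\bar Z^\top U$. The first property holds, and
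\[
\tilde Z-Y=(v-1)Y-vY_1+P\bar Z .
\]
We bound the three terms using $\gamma_1=O(1)$. First, $\|YT^{1/2}\|^2=\Op(n)$ by Lemma~\ref{l:bdd}(ii). Second, the entries of $Y_1$ are i.i.d.\ and centered, with sub-Gaussian norm tending to zero, so $\|Y_1T^{1/2}\|^2=\op(n)$ by Fact~\ref{f:hw}. Third, $\E\|\bar ZT^{1/2}\|_F^2\le\eta^2n^2\gamma_1$, so
\[
\|P\bar ZT^{1/2}\|^2\le\|\bar ZT^{1/2}\|_F^2/(\eta n)=\Op(\eta n).
\]
As $B\preceq bT$, we get $\|(\tilde Z-Y)B^{1/2}\|=\op(\sqrt n)$ and $\|YB^{1/2}\|=\Op(\sqrt n)$. The third property follows.

\emph{Cases (b) and (c).} Now $\E|z|^q<\infty$ for some $q\in(2,4]$, and $\omega=O(n^{-c})$. Put
\[
\rho=(\log n)^{-3},\qquad L=\rho^{-2/(q-2)},\qquad L_j=\rho\sqrt{n/T_{jj}},
\]
so that $L_j\ge L$ for large $n$. Call an entry large if $|z_{ij}|>L_j$, and let $\cF$ be generated by the large positions. Form $\hat Z$ by redrawing each large entry independently from the law of $z$ given $|z|\le L_j$. Then $\hat Z$ has independent entries and is independent of $\cF$. Put $\tilde Z=\hat Z-\E\hat Z$, and note that $\E\hat Z=\mathbf 1\mu^\top$ for a vector $\mu$.

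By \eqref{eq:omega}, the expected number of large entries is at most $n\rho^{-4}\omega=o(n)$. Let $U$ be spanned by $\mathbf 1$ and the $e_i$, and $U'$ by $\mu$ and the $e_j$, where $(i,j)$ runs over the large positions. The first property holds. Let $Y_{ij}$ be $\hat z_{ij}1\{|\hat z_{ij}|\le L\}$, centered and scaled to variance one. The second property holds.

For the third property we may treat $B$ as deterministic. With $\Delta=\tilde Z-Y$ and $\Xi=\tilde Z+Y$, the matrix $\tilde ZB\tilde Z^\top-YBY^\top$ is the symmetric part of $\Delta B\Xi^\top$. The pairs $(\Delta_{ij},\Xi_{ij})$ are independent and centered. Since $\E z^21\{|z|>L\}\le C\rho^2$,
\[
\E\Delta_{ij}^2\le C\rho^2,\qquad \E\Xi_{ij}^2\le C,\qquad |\Delta_{ij}|+|\Xi_{ij}|\le C(1+|\hat z_{ij}|)\le CL_j .
\]
From $|Be_j|^2\le bB_{jj}$ and $B_{jl}^2\le B_{jj}B_{ll}$ we also get
\begin{equation}\label{eq:Lj}
L_j|Be_j|\le C\rho\sqrt n,\qquad L_jL_l|B_{jl}|\le C\rho^2n .
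\end{equation}

Expand $\Delta B\Xi^\top=\sum\Delta_{ij}\Xi_{i'l}B_{jl}e_ie_{i'}^\top$. The terms with $(i,j)=(i',l)$ form the diagonal matrix with entries $\sum_jB_{jj}\Delta_{ij}\Xi_{ij}$. By \eqref{eq:omega}, the mean of such an entry has absolute value at most
\[
b\sum_jT_{jj}|\operatorname{Var}\hat z_{ij}-1|\le C\sum_jT_{jj}\E z^21\{|z|>L_j\}\le Cn\rho^{-2}\omega=o(n).
\]
Its summands are bounded by $C\rho^2n$. Their variances sum to at most $C\sum_jT_{jj}^2\E z^41\{|z|\le L_j\}\le Cn^2\omega$. By Bernstein's inequality and a union bound over $i$, this diagonal matrix has norm $\op(n)$.

We decouple the remaining terms by Fact~\ref{f:dec}. With $\Xi'$ an independent copy of $\Xi$, the decoupled sum is $\Delta B\Xi'^\top$ minus the diagonal matrix with entries $\sum_jB_{jj}\Delta_{ij}\Xi'_{ij}$. By Bernstein's inequality, the latter has expected norm $O(\sqrt{n\log n}+\rho^2n\log n)=o(n)$. It remains to bound $\Delta B\Xi'^\top$.

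Let $m$ be an even integer in $[\log n,\log n+2]$, so that $n^{1/m}\le e$. Put $J=\Xi'B$, with columns $J_j$. We use Fact~\ref{f:ros} three times, with the norm $\|\cdot\|_{(m)}$ defined there.

First, $J=\sum_{ij}\Xi'_{ij}e_i(Be_j)^\top$. The two variance matrices are bounded by $C(\tr B^2)I_n$ and $CnB^2$. By \eqref{eq:Lj}, the $m$th moments of the summands add up to at most $C^mn(\tr B^2)(\rho\sqrt n)^{m-2}$. Hence $\|J\|_{(m)}\le Cm\sqrt n$.

Second, $J_j=\sum_{i,l}\Xi'_{il}B_{lj}e_i$, so
\[
\E|J_j|^m\le(Cm)^m\Big[(n|Be_j|^2)^{m/2}+n\sum_lL_l^{m-2}|B_{lj}|^m\Big].
\]
Together with \eqref{eq:Lj} and $\tr B^2\le b^2n$, this gives
\[
\sum_{ij}\E|\Delta_{ij}|^m\,\E|J_j|^m\le C^mn\sum_jL_j^{m-2}\E|J_j|^m\le(Cm)^mn^3(\rho n)^{m-2}\le(C'm\rho n)^m .
\]

Third, condition on $\Xi'$ and write $\Delta B\Xi'^\top=\sum_{ij}\Delta_{ij}e_iJ_j^\top$. Both variance matrices are $n\times n$ and have norm at most $C\rho^2n\|J\|^2$. Integrating over $\Xi'$, we obtain
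\[
\|\Delta B\Xi'^\top\|_{(m)}\le Cm\big(\rho\sqrt n\,\|J\|_{(m)}+m\rho n\big)\le Cm^2\rho n=o(n).\qedhere
\]
\end{proof}

\begin{lemm}\label{l:edge}
Let $B$ be deterministic, let $VV^\top\preceq2T$, and let $P$ project onto $U^\perp$. Then:
\begin{itemize}
\item[(i)] $\lambda_{\min}(WBW^\top)\ge\mathfrak e_s(B)-\op(1)$;
\item[(ii)] w.h.p.\ $\|P(WBW^\top-\frac1n\tr B)P\|\le Cb$, with $C$ universal;
\item[(iii)] w.h.p.\ $s_{\min}(PWV)\ge c(\delta)$.
\end{itemize}
\end{lemm}

\begin{proof}
Let $\Pi$ project onto $(B^{1/2}U')^\perp$, and put $B'=B^{1/2}\Pi B^{1/2}\preceq B$. This matrix is $\cF$-measurable and annihilates $U'$. Hence
\[
ZBZ^\top\succeq ZB'Z^\top=\tilde ZB'\tilde Z^\top .
\]
Lemmas~\ref{l:trunc} and \ref{l:bdd}(i) give $\lambda_{\min}(WBW^\top)\ge\mathfrak e_s(B')-\op(1)$. The matrix
\[
B(I+sB)^{-1}-B'(I+sB')^{-1}=s^{-1}\big[(I+sB')^{-1}-(I+sB)^{-1}\big]
\]
has norm at most $1/s$ and rank at most $\dim U'=\op(n)$. So $\mathfrak e_s(B')=\mathfrak e_s(B)+\op(1)$, which proves (i).

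Since $PZ=P\tilde Z$, part (ii) follows from Lemmas~\ref{l:trunc} and \ref{l:bdd}(ii). For (iii), apply Lemma~\ref{l:trunc} with $B=VV^\top$. The $k$th largest eigenvalues of $PZVV^\top Z^\top P$ and $PYVV^\top Y^\top P$ then differ by $\op(n)$, and Lemma~\ref{l:bdd}(iii) applies.
\end{proof}

\subsection{Proof of Proposition~\ref{p:stab}}
(i) Take $s=(1-\delta/2)^{-1}$. We have $A(I+sA)^{-1}=T(I+(s-1)T)^{-1}\succeq T-(s-1)T^2$. Therefore
\[
\ell+\mathfrak e_s(A)\ge(s-1)(1/s-\gamma_2)\ge\delta^2/4 .
\]
The function $a\mapsto a/(1+sa)$ is $1$-Lipschitz on $[0,\infty)$ and varies by at most $1/\tau$ on $[\tau,\infty)$. Passing from $A$ to $A_\tau$ thus lowers $\mathfrak e_s$ by at most $4/\tau\le\delta^2/8$.

Choose $c>0$ with $c+c(1+\tau)^2\le\delta^2/16$, and put $B=A_\tau-cA_\tau^2$. Then $0\preceq B\preceq A_\tau\preceq(1+\tau)T$. Passing from $A_\tau$ to $B$ lowers $\mathfrak e_s$ by at most $c(1+\tau)^2$. By Lemma~\ref{l:edge}(i),
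\[
\lambda_{\min}(\ell-c+WBW^\top)\ge\delta^2/16-\op(1),
\]
which proves (i).

(ii) Part (i) gives $M\succ0$ w.h.p. For $x=(a,f)\in\R^n\times\R^p$, completing the square gives
\begin{equation}\label{eq:var}
-x^\top H^{-1}x=\min_{u\in\R^n}\Big\{(f-W^\top u)^\top A(f-W^\top u)+\ell|u|^2-2a^\top u\Big\}.
\end{equation}
For a lower bound, replace $A$ by $A_{\tau_0}\preceq A$ and use (i). The minimum is at least
\[
\min_u\big\{c|u|^2+c|A_{\tau_0}W^\top u|^2-2f^\top A_{\tau_0}W^\top u-2a^\top u\big\}\ge-|x|^2/c .
\]

For an upper bound, let the $k$ columns of $V$ be the eigenvectors of $A$ with eigenvalue above $\tau_0$. Then $VV^\top\preceq2T$ and $k\le(1+1/\tau_0)^2n\gamma_2\le(1-\delta/2)n$. Put $A'=A(I-VV^\top)$ and $B=A'+A'^2\preceq(1+\tau_0)^2T$. Since $A'-T\preceq A'^2$,
\[
\ell+\tfrac1n\tr B\le1+\tfrac2n\tr A'^2\le C(\delta).
\]
By Lemma~\ref{l:edge}(iii), w.h.p.\ for every $f$ there is $u$ with $Pu=u$, $V^\top W^\top u=V^\top f$ and $|u|\le C(\delta)|f|$. If $k=0$, take $u=0$. For this $u$ we may replace $A$ by $A'$ in \eqref{eq:var}. Using $-2f^\top A'W^\top u\le|f|^2+|A'W^\top u|^2$ and then Lemma~\ref{l:edge}(ii), we bound the minimum by
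\[
(\tau_0+1)|f|^2+u^\top(\ell+WBW^\top)u+2|a||u|\le C(\delta)|x|^2 .
\]
Since $H^{-1}$ is symmetric, the two bounds prove (ii).\qed

\subsection{Proof of Proposition~\ref{p:key}}
Let $w_i=z_i/\sqrt n$. We start with two laws of large numbers.

\begin{lemm}\label{l:quad}
Let $N$ be independent of $w_1$, with $\|N\|_F^2\le Cn$ and $\|N\|_*\le Cn(1+\gamma_1)$. Then $\E|w_1^\top Nw_1-\frac1n\tr N|\to0$.
\end{lemm}

\begin{proof}
Condition on $N$. The off-diagonal part of the quadratic form is centered, with variance at most $2\|N\|_F^2/n^2$. The diagonal terms $X_j=N_{jj}z_{1j}^2/n$ satisfy $\sum_j\E\min(X_j^2,|X_j|)\le C\omega$, as in \eqref{eq:omega}. Splitting each term at $|X_j|=1$ gives $\E|\sum_j(X_j-\E X_j)|\le C(\sqrt\omega+\omega)$.
\end{proof}

\begin{lemm}\label{l:avg}
Let the vectors $a,b$ and the scalar $\xi$ be symmetric functions of the rows of $Z$. Let the triples $(a_i,b_i,\xi_i)$, $i\le n$, be functions of $Z$ that are permuted along with the rows, where $a_i$ and $b_i$ do not depend on row $i$. Suppose that all these quantities are bounded by a constant, and that $|a_1-a|+|b_1-b|+|\xi_1-\xi|=\op(1)$. Then
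\[
\sum_i\xi_i(w_i^\top a_i)(w_i^\top b_i)=\xi\,a^\top b+\op(1).
\]
\end{lemm}

\begin{proof}
The variables $X_i=(z_i^\top a_i)(z_i^\top b_i)$ are uniformly integrable by \eqref{eq:ui}. So $\E|\xi_i-\xi||X_i|\to0$, and it suffices to treat $\xi_i=\xi=1$.

Fix $m$. Let $\bar a,\bar b$ be the conditional means of $a,b$ given rows $m+1,\dots,n$. The Efron--Stein inequality gives $\E|a-\bar a|^2\le\sum_{i\le m}\E|a-a_i|^2\to0$. For $i\le m$, the vector $a_i-\bar a$ is independent of $z_i$. Hence $\E(z_i^\top(a_i-\bar a))^2=\E|a_i-\bar a|^2\to0$, and likewise for $b$. By exchangeability and Jensen's inequality,
\[
\E\Big|\frac1n\sum_{i\le n}X_i-a^\top b\Big|\le\E\Big|\frac1m\sum_{i\le m}X_i-a^\top b\Big|
\le\E\Big|\frac1m\sum_{i\le m}(z_i^\top\bar a)(z_i^\top\bar b)-\bar a^\top\bar b\Big|+o(1).
\]
The last summands are conditionally i.i.d.\ with mean $\bar a^\top\bar b$. By \eqref{eq:ui}, the last expectation tends to zero as $m\to\infty$, uniformly in $n$.
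\end{proof}

\paragraph{Step 1: reduction to bounded $A$.} Fix $\tau\ge\tau_0$, and define $\gamma_k',\ell',H'$ from $A_\tau$ in place of $A$. Both assumptions still hold, with the same $\delta$. At most $4n$ eigenvalues of $T$ change, each by at most $1/\tau$. So $|\gamma_2-\gamma_2'|\le8/\tau$ and $\|H-H'\|\le4/\tau$. By Proposition~\ref{p:stab}(ii), w.h.p.\ $\|H^{-1}-H'^{-1}\|\le4C_0^2/\tau$. In view of \eqref{eq:ur} and $|W\varphi|=1+\op(1)$, it suffices to prove the proposition for each $A_\tau$ and then let $\tau\to\infty$. We therefore assume $\|A\|\le\tau$, and allow constants to depend on $\tau$. Now
\[
\tr A^2\le Cn,\qquad \tr A\le Cn\gamma_1,\qquad \ell+\tfrac1n\tr A\le1+\tfrac1n\tr A^2\le C .
\]

\paragraph{Step 2: leaving out one row.} Write $u=u(\varphi)$, $r=r(\varphi)$ and $\vartheta=(I+A)\varphi$. By Proposition~\ref{p:stab}(i), the event
\[
\cE=\big\{M\succeq c(I+WA^2W^\top),\ |W\vartheta|\le2|\vartheta|\big\}
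\]
holds w.h.p. On $\cE$ we have $\|G\|\le1/c$ and $\|AW^\top G^{1/2}\|^2\le1/c$. Thus $\|F\|\le1/c$ and $|r|\le C$. Also $0\preceq A-R\preceq I/c$, and $A-R$ has rank at most $n$. Consequently
\begin{equation}\label{eq:Rb}
|r|+\|R\|\le C,\qquad \|R\|_F^2+\|A-R\|_*\le Cn,\qquad \|R\|_*\le Cn(1+\gamma_1).
\end{equation}
Define $\cE_i,R_i,r_i$ in the same way after deleting row $i$ of $W$, keeping $\ell$ and $A$ fixed. Passing to a principal submatrix shows $\cE\subset\cE_i$. Set $(R,r)=(A,0)$ off $\cE$, and $(R_i,r_i)=(A,0)$ off $\cE_i$. Then $(R_i,r_i)$ is independent of $w_i$ and always satisfies \eqref{eq:Rb}. On $\cE$, with $u_i$ the $i$th coordinate of $u$, block inversion gives
\begin{equation}\label{eq:loo}
\begin{gathered}
d_i:=1/G_{ii}=\ell+w_i^\top R_iw_i\ge c,\qquad Fe_i=R_iw_i/d_i,\qquad u_i=w_i^\top r_i/d_i,\\
R=R_i-R_iw_iw_i^\top R_i/d_i,\qquad r=r_i-u_iR_iw_i .
\end{gathered}
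\end{equation}
We have $\E|R_1w_1|^2\le C$. Also $w_1^\top v=\Op(n^{-1/2})$ for any bounded $v$ independent of $w_1$. Hence
\begin{equation}\label{eq:close}
\|R-R_1\|_*=\Op(1),\qquad |r-r_1|+|R\varphi-R_1\varphi|+|Rr-R_1r_1|=\op(1).
\end{equation}
Let $d=\ell+\frac1n\tr R$. Lemma~\ref{l:quad} gives $d_1=d+\op(1)$. In particular, w.h.p.\ $d\in[c/2,C]$.

\paragraph{Step 3: $d$ tends to one.} For $x\in[c/2,C]$ put $N_x=x(x+A)^{-1}$. On $\cE$ we have $A-R=FWA$. Use \eqref{eq:loo}, and apply Lemma~\ref{l:quad} to $AN_xR_i$, whose trace norm is at most $\|A\|_F\|R_i\|_F\le Cn$. With \eqref{eq:close} and exchangeability, this gives
\[
\frac1n\tr\big(N_x(A-R)\big)=\frac1n\sum_i\frac{w_i^\top AN_xR_iw_i}{d_i}=\frac{\tr(AN_xR)}{nd}+\op(1).
\]
By \eqref{eq:Rb}, both normalized traces are Lipschitz in $x$ with bounded constants. So the error is uniform in $x$, and we may take $x=d$. Since $N_d(I+A/d)=I$, we find $\frac1n\tr R=\frac1n\tr(AN_d)+\op(1)$. Equivalently,
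\begin{equation}\label{eq:fp}
\psi(d)=\ell+\op(1),\qquad \psi(x):=x-\tfrac1n\tr\big(xA(x+A)^{-1}\big).
\end{equation}
The function $\psi$ is convex, with $\psi(1)=\ell$ and $\psi'(1)=1-\gamma_2\ge\delta$. For negative penalties the equation $\psi(x)=\ell$ has a second root, which we must exclude.

To do so, repeat the derivation of \eqref{eq:fp} with $\ell-c/2$ in place of $\ell$. This is allowed: the derivation used only the inequalities defining $\cE$, which then hold with $c/2$ in place of $c$, and the bounds of Step 1. We obtain $\tilde d\in[c/4,C]$ with $\psi(\tilde d)=\ell-c/2+\op(1)$. Lowering $\ell$ increases $G$ and decreases $R$, so $\tilde d\le d-c/2$. By convexity, w.h.p.
\[
\psi'(d)\ge\frac{\psi(d)-\psi(\tilde d)}{d-\tilde d}\ge c'>0 .
\]
Thus $\psi'\ge\min(c',\delta)$ between $d$ and $1$. Now \eqref{eq:fp} gives $d=1+\op(1)$, and so $d_1=1+\op(1)$.

\paragraph{Step 4: the squared norms.} Let $\nu=\frac1n\tr R^2$. Lemma~\ref{l:quad} with $N=R_1^2$ gives $|Fe_1|^2=\nu+\op(1)$. By \eqref{eq:close}, Lemma~\ref{l:avg} applies to any two of the vectors $\varphi,r,R\varphi,Rr$. As weights we may use $1/d_i$, $1/d_i^2$ or $|Fe_i|^2$, set to zero off $\cE$; all of them are bounded. From \eqref{eq:ur} and \eqref{eq:loo} we obtain
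\begin{align*}
|u|^2&=\sum_i\frac{(w_i^\top r_i)^2}{d_i^2}=|r|^2+\op(1),\\
\varphi^\top r&=1+\varphi^\top R\varphi-\sum_i\frac{(w_i^\top\varphi)(w_i^\top R_i\varphi)}{d_i}=1+\op(1),\\
|r|^2&=\varphi^\top r+\varphi^\top Rr-\sum_i\frac{(w_i^\top\varphi)(w_i^\top R_ir_i)}{d_i}+\sum_i|Fe_i|^2(w_i^\top\varphi)(w_i^\top r_i)=1+\nu+\op(1).
\end{align*}
It remains to identify $\nu$. Return to the original definitions of $R$ and $r(\varphi)$ on the event $\{M\succeq c(I+WA^2W^\top)\}$, which does not depend on $\varphi$. There $|r(\varphi)|^2\le C(1+|W\vartheta|^2)$. As in \eqref{eq:L1}, $|r(\varphi)|^2-1-\nu$ therefore tends to zero in $L^1$ on this event, uniformly over unit $\varphi$. For the eigenpairs $(t_j,f_j)$ of $T$ we have $Rf_j=t_jr(f_j)$. Hence
\[
\nu=\frac1n\sum_jt_j^2|r(f_j)|^2=\gamma_2(1+\nu)+\op(1).
\]
Since $\gamma_2\le1-\delta$, this gives $1+\nu=(1-\gamma_2)^{-1}+\op(1)$.\qed

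\subsection{Proof of Corollary~\ref{cor:prop}}
With $J=\Sigma_x^{1/2}\Sigma_w^{-1/2}$, we have $S=JJ^\top$ and $n\Sigma_\theta=J\Sigma_w^{1/2}\Sigma_\beta\Sigma_w^{1/2}J^\top$. The $(h_j,v_j)$ are the eigenpairs of $J^\top J$. Hence
\[
\gamma_k(\kappa)=\frac1n\sum_j\frac{h_j^k}{(h_j+\kappa)^k},\qquad
\tr\big((S+\kappa)^{-2}\Sigma_\theta\big)=\frac1n\sum_j\frac{g_jh_j}{(h_j+\kappa)^2}.
\]
These quantities converge locally uniformly in $\kappa>0$. The function $\bar\lambda$ is strictly convex and tends to infinity, and $\bar\lambda'(0)=1-\gamma<0$. So it has a unique minimizer $\kappa_c>0$. For large $n$, a compact subset of $(\lambda_c,\infty)$ lies in $\lambda([\kappa_0,D\kappa_0])$ for some fixed $\kappa_0>\kappa_c$ and $D$. Assumptions~\ref{ass:edge} and \ref{ass:mom}(a) hold at $\kappa_0$. Theorem~\ref{thm:main} thus gives \eqref{eq:WX}, as well as $\lambda_{\min}(K)\ge-\lambda_c-\op(1)$.

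For the reverse inequality take $\sigma=1$. On the event $\lambda_{\min}(K)\ge-\lambda_c+\varepsilon$, every $\lambda\in(\lambda_c,0)$ satisfies
\[
\cV(\lambda)\le c_u\|K(K+\lambda)^{-2}\|\le c_u\big(\varepsilon^{-1}+|\lambda_c|\varepsilon^{-2}\big).
\]
The limit of $\cV(\lambda)$ exceeds this bound when $\lambda$ is close to $\lambda_c$. So the event has vanishing probability.

Finally, take $\kappa=c_l(\sqrt\gamma-1)$. Then $\lambda_c\le\bar\lambda(\kappa)\le\kappa-\gamma\kappa c_l/(c_l+\kappa)=-c_0$. The second inequality is strict unless $h=c_l$ almost surely.\qed

\section{Proofs omitted in Section~\ref{sec:sharp}}
Let $\gamma=p/n$. Write $1+\kappa=y\sqrt\gamma$ and $x=y+1/y$, with $y\ge2$. Then $\gamma_2(\kappa)=y^{-2}$ and $\lambda(\kappa)=x\sqrt\gamma-\gamma-1$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of
\[
N=\frac{K-\gamma-1}{\sqrt\gamma}=\frac{ZZ^\top-p-n}{\sqrt{np}} .
\]
By \eqref{eq:BV}, $\cV(\lambda)=\frac1n\tr(K(K+\lambda)^{-2})$. Therefore
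\begin{equation}\label{eq:g}
\cV(\lambda(\kappa))=g(x):=\sum_a\frac{c_a}{(x+\mu_a)^2},\qquad c_a=\frac{\gamma+1+\sqrt\gamma\,\mu_a}{p}\ge0,\qquad \bar\cV(\kappa)=\frac1{y^2-1}.
\end{equation}
Moreover $\E\sum_ac_a=\E\tr K/p=1$.

\subsection{Proof of Theorem~\ref{thm:sharp}(i)}
We first show that $N$ has few bounded eigenvalues. Let $z'$ be an independent copy of $z$. Restricting to $z'^2\le2$ and $z^2\ge4$ gives
\[
\E\min\big((z^2-z'^2)^2,t^2\big)\ge\big(\E\min(z^4,t^2)-16\big)/8 .
\]
For fixed $b'\ge1$, Fact~\ref{f:ess} with $t=2b'\sqrt{np}$ now yields
\[
\PP(|N_{11}|\le b')\le Cb'\Big(\frac n{\E\min(z^4,np)}\Big)^{1/2}\to0 .
\]
The off-diagonal part $N^\circ$ of $N$ has $\E\|N^\circ\|_F^2\le n$. By the Hoffman--Wielandt inequality, for $b<b'$,
\[
\#\{a:|\mu_a|\le b\}\le\#\{i:|N_{ii}|\le b'\}+\|N^\circ\|_F^2/(b'-b)^2 .
\]
As $b'$ is arbitrary, the left side is $\op(n)$. For large $n$, we have $c_a\le2/n$ whenever $|\mu_a|\le b$. So for every fixed $b$,
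\begin{equation}\label{eq:nomass}
\sum_{|\mu_a|\le b}c_a=\op(1).
\end{equation}

Suppose now that $\cV/\bar\cV\to1$ in probability for every deterministic sequence $y\in[2,4]$. This range corresponds to $x\in\mathcal J=[\frac52,\frac{17}4]$, and on it $\kappa\in[\kappa_n,3\kappa_n]$ and $\bar\cV\in[\frac1{15},\frac13]$. By Fubini's theorem, the set $\{x\in\mathcal J:g(x)\notin[\frac1{16},1]\}$ has Lebesgue measure $\op(1)$. Let $\mathcal O=\{x\in\mathcal J:g(x)>1\}$ and $\mathcal J'=[\frac{13}4,\frac{15}4]$. Then
\begin{equation}\label{eq:contra}
|\mathcal O|=\op(1),\qquad \int_{\mathcal J'\setminus\mathcal O}g\ge\frac1{32}-\op(1).
\end{equation}

We contradict this by an estimate in the style of the Marcinkiewicz integral. When $|\mathcal O|<1/4$, each pole $-\mu_a\in[3,4]$ lies in a component $(s,t)$ of $\mathcal O$ with $g(s)=g(t)=1$. Summing over the poles in one such component,
\[
\int_{\R\setminus(s,t)}\sum_a\frac{c_a}{(x+\mu_a)^2}\,dx=\sum_ac_a\Big(\frac1{|s+\mu_a|}+\frac1{|t+\mu_a|}\Big)\le(t-s)\big(g(s)+g(t)\big)=2(t-s).
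\]
So the poles in $[3,4]$ contribute at most $2|\mathcal O|$ to the integral in \eqref{eq:contra}. On $\mathcal J'$, the other poles contribute at most
\[
16\sum_{|\mu_a|\le b}c_a+(b-4)^{-2}\sum_ac_a
\]
to $g$, for any $b>4$. By \eqref{eq:nomass}, and since $b$ is arbitrary, their contribution is $\op(1)$. The integral in \eqref{eq:contra} is therefore $\op(1)$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(ii)}
For a sequence $n_k$ put
\[
p_k=\lceil n_k^{1+2\alpha}\rceil,\qquad D_k=\sqrt{n_kp_k},\qquad \pi_k=\frac{2^k}{p_k},\qquad a_k=\frac{10D_k}{2^k},\qquad v_k=\pi_ka_k=\frac{10D_k}{p_k}.
\]
Choose $n_k$ to increase so fast that:
\begin{itemize}
\item $2<a_1<a_2<\cdots\to\infty$, $\sum_k\pi_k\le\frac12$ and $\sum_kv_k\le\frac12$;
\item $\sum_{l>k}\pi_l=o(\pi_k)$ and $\sum_{l>k}v_l=o(v_k)$;
\item $a_{k-1}=o(n_k)$ and $n_k\exp(-2^{k+1})\to\infty$.
\end{itemize}
Let $z$ be symmetric with $\PP(z^2=a_k)=\pi_k$. Place the remaining mass on the single value of $z^2$ that makes $\E z^2=1$; this value is at most $2$. Since $D_k^{q_\alpha/2}\asymp p_k$ and $q_\alpha>2$,
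\[
\E|z|^{q_\alpha}\le C+C\sum_k2^{k(1-q_\alpha/2)}<\infty .
\]

Take $n=n_k$. Call a row light if all its entries satisfy $z_{ij}^2<a_k$. For large $k$, a row is light with probability at least $\exp(-2^{k+1})$. So w.h.p.\ there is a light row; let $i$ be the first one. Its entries are i.i.d.\ from the law of $z$ given $z^2<a_k$. Their second moment is $1-(1+o(1))v_k$, and their fourth moment is at most $a_{k-1}$. Hence
\[
|z_i|^2-p=-(10+o(1))D_k+\Op(\sqrt{pa_{k-1}}),\qquad N_{ii}=-10+\op(1).
\]

Now condition on the multiset of absolute values in each row. This determines $i$ and all row norms, while the signs and the order within each row remain uniform. The conditional mean of $\sum_{l\ne i}N_{il}^2$ is therefore
\[
\sum_{l\ne i}\frac{|z_i|^2|z_l|^2}{np^2}=1+\op(1).
\]
By Markov's inequality, $|(N+10)e_i|\le3$ with probability at least $\frac34-o(1)$. On this event $N$ has an eigenvalue $\mu_a\in[-13,-7]$, and $c_a>0$ for large $k$. By \eqref{eq:g}, the variance has a pole at some $y\in[2,13]$. For large $k$, the corresponding $\kappa$ lies in $[\kappa_n,7\kappa_n]$.\qed

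\section{Auxiliaries}\label{app:aux}
In this appendix $C$ is a universal constant.

\begin{fact}[Hanson--Wright \cite{RV}]\label{f:hw}
Let $Y\in\R^{m\times p}$ have independent centered entries with common variance $v$ and sub-Gaussian norm at most $L$. For symmetric $B$, with probability at least $1-2e^{-m}$,
\[
\|YBY^\top-v\tr B\|\le CL^2\big(\sqrt m\,\|B\|_F+m\|B\|\big).
\]
\end{fact}
This is the inequality of \cite{RV} applied to $Y^\top u$, with a union bound over a $1/4$-net of unit vectors $u$ of size at most $9^m$.

\begin{fact}[{Spectrum universality \cite[Section 2.2.1]{BvH}}]\label{f:bvh}
Let $Q=Q_0+\sum_aQ_a$ be a symmetric $m\times m$ matrix, where $Q_0$ is deterministic and the $Q_a$ are independent, centered and symmetric, with $\|Q_a\|\le\varrho$. Put
\[
\varsigma^2=\|\E(Q-Q_0)^2\|,\qquad \varsigma_*^2=\sup_{|v|=|w|=1}\E\big(v^\top(Q-Q_0)w\big)^2 .
\]
Let $Q'$ be a Gaussian matrix whose entries have the same means and covariances as those of $Q$. For $t\ge0$, with probability at least $1-me^{-t}$, the Hausdorff distance between the spectra of $Q$ and $Q'$ is at most
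$C(\varsigma_*t^{1/2}+\varrho^{1/3}\varsigma^{2/3}t^{2/3}+\varrho t)$.
\end{fact}

\begin{fact}[Gordon \cite{Gor,TOH,Ver}]\label{f:gor}
Let $\Gamma,g,h$ have independent standard Gaussian entries. Let $u,v$ range over compact sets, and let $\phi$ be continuous. For every $t$,
\[
\PP\Big(\min_u\max_v\,u^\top\Gamma v+\phi(u,v)<t\Big)\le2\,\PP\Big(\min_u\max_v\,|u|g^\top v+|v|h^\top u+\phi(u,v)\le t\Big).
\]
If $\Gamma$ is $m\times k$ with $m\ge k$, then $\PP(s_{\min}(\Gamma)<\sqrt m-\sqrt k-t)\le2e^{-t^2/2}$ for $t\ge0$.
\end{fact}

\begin{fact}[Decoupling \cite{dlP}]\label{f:dec}
Let $(\xi_a)$ be a finite family of independent random elements, with an independent copy $(\xi_a')$. For integrable kernels $f_{ab}$ with values in a finite-dimensional normed space,
\[
\E\Big\|\sum_{a\ne b}f_{ab}(\xi_a,\xi_b)\Big\|\le C\,\E\Big\|\sum_{a\ne b}f_{ab}(\xi_a,\xi_b')\Big\| .
\]
\end{fact}

\begin{fact}[Matrix Rosenthal \cite{JZ}]\label{f:ros}
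For an even integer $m\ge2$ write $\|Q\|_{(m)}=(\E\tr(QQ^\top)^{m/2})^{1/m}$. Let the $Q_a$ be independent centered matrices of a common, possibly rectangular, shape. With the variance matrices $V_1=\sum_a\E Q_aQ_a^\top$ and $V_2=\sum_a\E Q_a^\top Q_a$,
\[
\Big\|\sum_aQ_a\Big\|_{(m)}\le Cm\Big[\|V_1^{1/2}\|_{(m)}+\|V_2^{1/2}\|_{(m)}+\Big(\sum_a\|Q_a\|_{(m)}^m\Big)^{1/m}\Big].
\]
\end{fact}

\begin{fact}[Anti-concentration \cite{Ess}]\label{f:ess}
For i.i.d.\ real random variables $X_1,X_2,\dots$ and $t>0$,
\[
\sup_x\PP\Big(x\le\sum_{j\le p}X_j\le x+t\Big)\le\frac{Ct}{\sqrt{p\,\E\min\big((X_1-X_2)^2,t^2\big)}} .
\]
\end{fact}

\end{document}
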